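# How Much Less to Stock: Bounds for Bayesian Learning About Willingness to Wait in a Make-to-Stock Queue

Claude

*Autonomous unpublished manuscript*

Chen and Plambeck (2008) advise the manager of an $M/M/1$ make-to-stock queue to "stock less" in order to learn the probability $p$ that a customer will wait out a stockout. We prove a lower bound that limits this advice. Take any discount rate $\alpha>0$ and any joint prior, with finite mean, on the demand rate $\lambda$ and $p$. Whether or not lost sales are observed, the Bayesian optimal base-stock level is at least the posterior mean of the known-parameter optimal levels, weighted by $1/(\lambda+\alpha)$ and rounded down.

Our other theorems assume that $\lambda$ is known and below the production rate $\mu$. The optimal level is then an explicit nondecreasing function of the optimal cost. Hiding lost sales weakly raises it, but never above the best fixed level. As $\alpha\to0$, the optimal level is asymptotically within one unit of the posterior mean, so the bound is tight up to rounding. For finitely supported priors without ties, a closed-form policy comes within $o(1)$ of the optimal total cost.

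Finally, let $h$ be the holding cost rate and $r$ the cost of a lost sale. For fixed $\lambda/\mu$ and $\alpha r\le h\le\lambda r$, the largest increase in the optimal level caused by hiding lost sales is $[\log_{\mu/\lambda}(\alpha\lambda r^2/h^2)]^+$, up to an additive error logarithmic in this quantity.

*Key words:* Bayesian inventory management; make-to-stock queue; balking; unobserved lost sales; optimal experimentation; lower bounds

## 1. Introduction

Picture a manufacturer that builds a new product on a single line and does not know how many customers would accept a delayed delivery. If nearly all would, finished goods are a waste of money. If few would, a large buffer is needed. The manufacturer can find out only by running out of stock, and a large buffer makes that rare. This paper asks how far the buffer should be cut for the sake of learning.

Much of the Bayesian inventory literature concerns the direction in which learning moves the stock level. Harpaz et al. (1982), Lariviere and Porteus (1999), and Ding et al. (2002) show that a newsvendor who cannot see lost sales should stock more than the myopic amount. Chen and Plambeck (2008) add an unknown substitution probability. Under periodic review, learning that probability lowers the optimal level if lost sales are observed. If they are not, it can move the level either way, even when the demand distribution is known. Chen and Plambeck also study a make-to-stock queue with balking, for which they regard Bayesian optimization as intractable. From the variances of maximum likelihood estimators, they argue that a manager who knows the demand rate should lower the base-stock level for a time. They leave the size of the reduction open.

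Later quantitative work concerns periodic review. Chen (2010) bounds the Bayesian optimal level for a nonperishable product. Besbes and Muharremoglu (2013) measure the regret caused by censoring, and Besbes et al. (2022) examine when a myopic newsvendor does well. Chen and Chao (2020) give learning algorithms for unknown demand and substitution probabilities, and Wang et al. (2026) study likelihood estimation under unobserved substitution. For make-to-stock queues with known parameters, base-stock control is classical (Veatch and Wein 1996, Ha 1997). We know of no earlier characterization of the Bayesian optimal policy for the queue of Chen and Plambeck.

We contribute three results for that queue. The first is a lower bound that allows both the demand rate and the waiting probability to be unknown. The manager should never stop producing a full unit or more below a weighted average of the levels she would choose if she knew the parameters.

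Second, for a known demand rate, we show that the optimal level is determined by the optimal cost. This orders the observed, unobserved, and myopic levels, and it removes the ambiguity found under periodic review. It also gives a closed form in the limit of no discounting: divide the posterior mean of the known-parameter optimal cost rate by the holding cost, and round down. These findings have antecedents in economics. Moscarini and Smith (2001) show that the optimal intensity of experimentation is monotone in the value function. Bolton and Harris (2000) and Keller and Rady (2020) solve undiscounted bandit problems in terms of the expected full-information payoff. Related structure appears here because inventory only slows the flow of information.

Third, again for a known demand rate, we find the worst-case effect of hiding lost sales. If they are observed, an effective horizon $1/\alpha$ of at least $r/h$ brings the optimal level within a constant of our lower bound for every prior. If they are not, the horizon must be of order $\lambda r^2/h^2$. The first two results are in §2 and the third is in §3. Table 1 collects them.

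**Table 1. Bounds on the Bayesian Optimal Base-Stock Level**

| Unknown | Conditions | Result |
|---|---|---|
| $\lambda$ and $p$ | $E\lambda<\infty$ | $B^O,B^U\ge\lfloor\tilde E B_\alpha\rfloor$ |
| $p$ | $\lambda<\mu$ | $\lfloor EB_\alpha\rfloor\le B^O\le B^U\le B^M$ |
| $p$ | $\lambda<\mu$, $\alpha\to0$ | $B^U\le EB_\alpha+1+o(1)$ |
| $p$ | $\lambda<\mu$, $\alpha r\le h\le\lambda r$ | $\sup_\pi(B^U-B^O)=\hat b+O(\ln(2+\hat b))$ |

*Notes.* $B^O$ and $B^U$ are the optimal levels with observed and unobserved lost sales, $B^M$ is the best fixed level, and $B_\alpha$ is the optimal level for known parameters. $\tilde E$ is the weighted mean in (3), and $\hat b=[\log_{\mu/\lambda}(\alpha\lambda r^2/h^2)]^+$. The constant in $O(\cdot)$ depends only on $\lambda/\mu$.

## 2. Bayesian Control of the Make-to-Stock Queue

We first treat the case in which both parameters are learned, and then the case in which only the waiting probability is learned.

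### 2.1. Model

The dynamics and costs are those of Chen and Plambeck (2008, §3), but we discount costs and allow any production policy. Demand is Poisson with rate $\lambda>0$, and $Z(t)$ is the net inventory. A customer who finds $Z>0$ takes a unit. One who finds $Z\le0$ places a backorder with probability $p\in[0,1]$ and is otherwise lost.

Production times are exponential with known rate $\mu$, and $\rho=\lambda/\mu$. The line must run while $Z<0$ and can otherwise be switched on and off freely. Equivalently, *production epochs* form an independent Poisson process of rate $\mu$. At each epoch a unit is added if $Z<0$, and the manager chooses whether to add one if $Z\ge0$.

A unit in stock costs $h>0$ per unit time, and a lost sale costs $r>0$. Write $\theta=(\lambda,p)$ and $c=r\lambda(1-p)$. The manager has a prior $\pi$ on $\theta$ with $E_\pi\lambda<\infty$, and she minimizes
$$E\int_0^\infty e^{-\alpha t}\big(hZ(t)^++c\,\mathbf 1\{Z(t)\le0\}\big)\,dt .$$
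She always sees sales and backorders. In the observed lost-sales case (superscript $O$) she also sees the customers who leave. In the unobserved case (superscript $U$) she does not. Statements without a superscript apply to both cases.

Let $V(z,\pi)$ be the optimal cost from inventory $z$ and belief $\pi$. This is a Markov decision problem with two actions and nonnegative costs. The optimality equations therefore hold, and a policy that attains their minimum is optimal (Bertsekas and Shreve 1978). Thus at $z\ge0$ the manager produces if $V(z+1,\pi)<V(z,\pi)$ and idles otherwise, where $\pi$ is her current posterior. The *Bayesian optimal base-stock level* is the lowest inventory at which she idles:
$$B(\pi)=\min\{z\ge0:V(z,\pi)\le V(z+1,\pi)\}.\tag{1}$$
It is finite because $V(z,\pi)\to\infty$ as $z\to\infty$. When $\theta$ is known, we write $V(z,\theta)$ and $B_\alpha(\theta)$.

If $\lambda$ is known, the belief does not change while the product is in stock. Suppressing $\pi$, we then have
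$$(\alpha+\lambda+\mu)V(z)=hz+\lambda V(z-1)+\mu\min\{V(z),V(z+1)\},\qquad z\ge1.\tag{2}$$

### 2.2. Updating Both Demand Rate $\lambda$ and Waiting Probability $p$

For a function $f$ of $\theta$, define
$$\tilde E_\pi f=\frac{E_\pi[f(\theta)/(\lambda+\alpha)]}{E_\pi[1/(\lambda+\alpha)]}.\tag{3}$$
This is the ordinary mean when $\lambda$ is known.

**Theorem 1.** *For every $\alpha>0$ and every prior with $E_\pi\lambda<\infty$, whether or not lost sales are observed,*
$$B(\pi)\ge\lfloor\tilde E_\pi B_\alpha(\theta)\rfloor .$$

**Proof.** Fix $\theta$, and let $z^*$ be the smallest minimizer of $V(z,\theta)$ over $z\ge0$. By (1), $B_\alpha(\theta)\le z^*$. If $z^*\ge1$, then (2) gives
$$\alpha V(z^*,\theta)=hz^*+\lambda[V(z^*-1,\theta)-V(z^*,\theta)]>hz^*.$$
Hence
$$\alpha V(z,\theta)\ge hB_\alpha(\theta)\quad\text{for all }z\ge0,\tag{4}$$
with strict inequality if $B_\alpha(\theta)\ge1$.

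Now let $B=B(\pi)$. Take a policy that is optimal from $(B,\pi)$, and let $J(\theta)$ be its cost under $\theta$. Starting from $B+1$, the manager can idle until the first customer arrives, discard what she has learned, and then start this policy. Therefore
$$E_\pi J=V(B,\pi)\le V(B+1,\pi)\le E_\pi\left[\frac{h(B+1)+\lambda J(\theta)}{\lambda+\alpha}\right].$$
Rearranging gives $h(B+1)\ge\tilde E_\pi[\alpha J]$.

If $B_\alpha(\theta)=0$ almost surely, there is nothing to prove. Otherwise, $J(\theta)\ge V(B,\theta)$ and (4) give $B+1>\tilde E_\pi B_\alpha(\theta)$. Because $B$ is an integer, the result follows. □

Theorem 1 applies at every posterior that the manager reaches. No amount of patience or uncertainty justifies an experimenting period at a lower level.

The periodic review model has no such bound. Suppose that demand is always 0 with prior probability 0.9 and always 1,000 otherwise, and that the critical fractile is $1/2$. The known-parameter levels average 100, yet the optimal level with observed lost sales is zero.

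### 2.3. Updating Waiting Probability $p$ Only

From here on, except in Remark 1, $\lambda$ is known and $\lambda<\mu$. We write $p$ in place of $\theta$.

A spell in stock now brings no information. It incurs holding cost and postpones whatever follows. For $v\ge0$, let $W(z)$ be the least expected discounted cost from inventory $z$ if the problem ends with a charge $v$ when inventory reaches zero. Then $W(0)=v$, and $W$ satisfies (2). Define
$$t_0=0,\qquad t_{n+1}=t_n+1+\frac\alpha\lambda\sum_{j=1}^n\rho^{\,j-n}t_j,\qquad\Phi(x)=\#\{n\ge1:t_n<x\}.\tag{5}$$
The thresholds $t_n$ increase in $n$, satisfy $t_n\ge n$, and tend to $n$ as $\alpha\to0$. They do not depend on the prior or on what is observed. All propositions are proved in the appendix.

**Proposition 1.** *For $z\ge0$, $W(z+1)<W(z)$ if and only if $z<\Phi(\alpha v/h)$.*

For $b\ge1$, start at $Z=1$, use base-stock level $b$, and let $\tau_0$ be the time at which inventory reaches zero. Put
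$$H_b=\mu E\int_0^{\tau_0}e^{-\alpha t}hZ(t)\,dt,\qquad L_b=\mu E\int_0^{\tau_0}e^{-\alpha t}\,dt,\qquad\Gamma_b(v)=H_b-\alpha vL_b,$$
with $H_0=L_0=0$. Inserting such a spell ahead of a continuation cost $v$ changes the cost by $\Gamma_b(v)/\mu$. By Proposition 1, $b=\Phi(\alpha v/h)$ minimizes $\Gamma_b(v)$ over $b\ge0$.

Let $J_b(p)$ be the cost of using level $b$ forever, starting from $Z=0$.

**Proposition 2.** *$J_b(p)$ is nonincreasing in $p$, and there is an increasing function $m(p)\ge1$ such that*
$$\alpha J_{b+1}(p)-\alpha J_b(p)=\frac{L_{b+1}-L_b}{m(p)+L_{b+1}}\,\big(ht_{b+1}-\alpha J_b(p)\big).\tag{6}$$

The *myopic level* $B^M(\pi)$ is the smallest minimizer of $E_\pi J_b(p)$, that is, the best level for a manager who will never update. It exists because (6) gives $\alpha J_b\le\max\{\lambda r,ht_b\}$, so $J_b$ increases in $b$ for $b\ge\lambda r/h$.

**Theorem 2.** *Suppose that $\lambda<\mu$ is known. Whether or not lost sales are observed, it is optimal to produce exactly when inventory is below*
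$$B(\pi)=\Phi\big(\alpha V(0,\pi)/h\big).\tag{7}$$
*Moreover, for every prior, $\lfloor E_\pi B_\alpha(p)\rfloor\le B^O(\pi)\le B^U(\pi)\le B^M(\pi)$.*

**Proof.** The belief is constant until inventory reaches zero, so $V(z,\pi)=W(z)$ with $v=V(0,\pi)$. Proposition 1 gives (7).

The first inequality is Theorem 1. The second follows from (7) and $V^O\le V^U$, which holds because observed lost sales can be ignored.

For the third, let $b=B^M(\pi)$. The function $ht_{b+1}-\alpha J_b(p)$ is nondecreasing in $p$, and $1/(m(p)+L_{b+1})$ is decreasing, so their covariance is nonpositive. By (6) and the optimality of $b$,
$$0\le E_\pi\left[\frac{ht_{b+1}-\alpha J_b}{m+L_{b+1}}\right]\le E_\pi[ht_{b+1}-\alpha J_b]\;E_\pi\left[\frac1{m+L_{b+1}}\right].$$
Hence $\alpha V^U(0,\pi)\le\alpha E_\pi J_b\le ht_{b+1}$, and (7) gives $B^U(\pi)\le b$. □

The inequality $B^U\le B^M$ is the "stock less" conclusion that Chen and Plambeck suggest for the queue. Their §2.3.1 shows that its periodic review counterpart is false.

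Never stocking costs at most $\lambda r/\alpha$, so (7) also gives
$$B(\pi)\le\alpha V(0,\pi)/h\le\lambda r/h.\tag{8}$$
From $Z=0$ we may therefore restrict attention to levels at most $\bar b=\lfloor\lambda r/h\rfloor$. Under such levels the cost rate never exceeds $\lambda r$.

We next let the discount rate vanish. Under level $b$, the stationary probability of state $z$ is proportional to $\rho^{-z}$ for $0\le z\le b$ and to $(\rho p)^{-z}$ for $z<0$. The long-run average cost is therefore
$$C(b,p)=\frac{c/(1-\rho p)+h\sum_{z=1}^bz\rho^{-z}}{1/(1-\rho p)+\sum_{z=1}^b\rho^{-z}}.$$
Let $C^*(p)$ be its minimum over $b$, and let $B^*(p)$ be the smallest minimizer. Because $C(b+1,p)$ is a weighted average of $C(b,p)$ and $h(b+1)$, we have $hB^*\le C^*\le h(B^*+1)$. Two levels tie for the minimum exactly when $C^*(p)/h$ is a positive integer. Define
$$g(\pi)=E_\pi C^*(p),\qquad B^\circ(\pi)=\lfloor g(\pi)/h\rfloor .$$

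**Theorem 3.** *Suppose that $\lambda<\mu$ is known. The following hold whether or not lost sales are observed.*

(a) *For every prior, $\limsup_{\alpha\to0}|B(\pi)-E_\pi B_\alpha(p)|\le1$. If $g(\pi)/h$ is not a positive integer, then $B(\pi)=B^\circ(\pi)$ for all sufficiently small $\alpha$.*

(b) *Suppose that $\pi$ has finite support and that $C^*(p)/h$ is not a positive integer at any support point. Let $J^\circ$ be the expected discounted cost, from $Z=0$, of using level $B^\circ(\pi_t)$, where $\pi_t$ is the current posterior. Then $J^\circ-V(0,\pi)\to0$ as $\alpha\to0$.*

**Proof.** (a) We first show that
$$\alpha V(0,\pi)\to g(\pi).\tag{9}$$
Under a fixed level $b\le\bar b$ the chain is ergodic, so $\alpha$ times the discounted cost tends to $C(b,p)$ from any initial state. Since $V(0,\pi)\ge E_\pi\min_{b\le\bar b}J_b(p)$, bounded convergence gives $\liminf\alpha V(0,\pi)\ge g(\pi)$.

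For the reverse inequality, hold no stock for a time $s$ and count the backorders $N(s)$. Then use level $B^*(\hat p)$ forever, where $\hat p=\min\{1,N(s)/(\lambda s)\}$. This gives $\limsup\alpha V(0,\pi)\le E\,C(B^*(\hat p),p)$. As $s\to\infty$, $\hat p\to p$ almost surely, and
$$C(B^*(\hat p),p)-C^*(p)\le2\max_{b\le\bar b}|C(b,\hat p)-C(b,p)|\to0.$$
This proves (9).

The second claim in (a) follows from (7), (9), and $t_n\to n$. For the first claim, (8) and (9) give $\limsup B(\pi)\le g(\pi)/h$. Applying (7) and (9) to a point mass gives $\liminf B_\alpha(p)\ge C^*(p)/h-1$. By Fatou's lemma, $\limsup(B(\pi)-E_\pi B_\alpha)\le1$. Theorem 1 supplies the other side.

(b) For a belief $\pi'$, put $G_\alpha(b,\pi')=\Gamma_b(v)-\min_{k\le\bar b}\Gamma_k(v)$ with $v=V(0,\pi')$. A policy that uses levels $b(\pi_t)\le\bar b$ has a cost $J$ satisfying
$$J-V(0,\pi)=E\int_0^\infty e^{-\alpha t}\mathbf 1\{Z(t)=0\}\,G_\alpha(b(\pi_t),\pi_t)\,dt.\tag{10}$$
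To see this, let $\sigma_n$ be the $n$th production epoch that finds $Z=0$. Let policy $n$ follow the given policy through the spell in stock, if any, that begins at $\sigma_n$, and act optimally afterward. Policy 0 is optimal. Policy $n$ costs $E[e^{-\alpha\sigma_n}G_\alpha(b(\pi_{\sigma_n}),\pi_{\sigma_n})]/\mu$ more than policy $n-1$. These costs converge to $J$ because the cost rate is bounded. The epochs $\sigma_n$ have intensity $\mu\mathbf 1\{Z=0\}$, so summing over $n$ gives (10).

By (9), as $\alpha\to0$,
$$\Gamma_b(V(0,\pi'))\to\sum_{z=1}^b\rho^{-z}\big(hz-g(\pi')\big),\tag{11}$$
and $B^\circ(\pi')$ minimizes this limit. Thus $G_\alpha(B^\circ(\pi'),\pi')\to0$ for each $\pi'$. It is also bounded uniformly in $\alpha$ and $\pi'$, because $\alpha v\le\lambda r$ and $H_b,L_b$ are at most their undiscounted values.

Both $g$ and $\alpha V(0,\cdot)$ are $\lambda r$-Lipschitz in total variation. For the latter, note that it is an infimum of expectations of functions of $p$ with values in $[0,\lambda r]$. Because there are no ties, (7) and (9) yield an $\varepsilon>0$ with the following property. For all small $\alpha$, if $\pi'$ puts mass at least $1-\varepsilon$ on one support point of $\pi$, then $B(\pi')=B^\circ(\pi')$ and hence $G_\alpha(B^\circ(\pi'),\pi')=0$.

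It remains to bound the time spent out of stock at other beliefs. On the clock $u$ that counts time out of stock, backorders and lost sales are independent Poisson processes with rates $\lambda p$ and $\lambda(1-p)$. In either observation case, the likelihood ratio $\Lambda_u$ of a wrong value $p'$ to the true value $p$ satisfies
$$E\sqrt{\Lambda_u}\le\exp\{-u\lambda(\sqrt p-\sqrt{p'})^2/2\}.$$
By Markov's inequality, the probability that the true value has posterior mass below $1-\varepsilon$ decays exponentially in $u$. The expected time in question is therefore finite. The law of $(Z(t),\pi_t)$ under the rule $B^\circ$ does not depend on $\alpha$, so dominated convergence in (10) completes the proof. □

Part (a) shows that Theorem 1 is tight, up to rounding, for every prior on $p$. Part (b) concerns total cost, which grows like $1/\alpha$, and so is much stronger than average-cost optimality. The rule $B^\circ$ needs one posterior expectation and no dynamic program. It is the same in both observation cases, and only the updating differs.

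**2.3.1. Examples.** Let $\lambda=1$, $\mu=2$, $h=1$, and $r=1{,}000$, with lost sales observed. Let $p=0$ with prior probability 0.1 and $p=1$ otherwise. Then $B^*(0)=8$, $C^*(0)=4586/511$, and $B^*(1)=C^*(1)=0$. Hence $g(\pi)\approx0.897$ and $B^\circ(\pi)=0$, whereas $E_\pi C(b,p)$ is minimized at $b=5$.

The first customer to meet a stockout reveals $p$, after an expected time of 1 in state zero. Apply (10) and (11) to each point mass. As $\alpha\to0$, the optimal policy costs $0.1\sum_{z=1}^82^z(C^*(0)-z)\approx99.1$ more than it would if $p$ were known. Holding level 5 until $p$ is revealed costs a further $\sum_{z=1}^52^z(z-g(\pi))\approx202.4$. In this example, passive learning triples the cost of not knowing $p$.

**Remark 1.** If $\lambda$ is unknown and lost sales are unobserved, both $B^U\le B^M$ and the closed form can fail.

To see this, choose $a<\lambda'<\mu$ with $r(\lambda'-a)>h$. Put mass $1-w$ on $\theta_1=(a,1)$ and mass $w$ on $\theta_2=(\lambda',a/\lambda')$, where $0<wr(\lambda'-a)<C(1,\theta_1)$. Then $B^\circ=0$, and $B^M=0$ for small $\alpha$. Backorders arrive at rate $a$ under both hypotheses. If $B^U=0$, the belief would never move, and $\alpha V^U(0,\pi)$ would equal $wr(\lambda'-a)>g(\pi)$. A long trial at level 1 identifies $\theta$, however, so (9) still holds. Thus $B^U\ge1$ for small $\alpha$.

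## 3. The Worst-Case Effect of Unobserved Lost Sales

Theorem 3 fixes the prior and lets the horizon grow. We now ask how long the horizon must be for the optimal level to approach the bound in Theorem 1 for all priors at once.

Throughout this section, $\lambda<\mu$ is known and $\alpha r\le h\le\lambda r$. The first inequality says that holding a unit forever costs at least as much as one lost sale. If the second fails, no stock is ever held. The letter $K$ denotes constants that depend only on $\rho$ and may change from line to line. Put
$$\ell(x)=\log_{1/\rho}\max\{x,1\},\qquad\hat b=\ell(\alpha\lambda r^2/h^2).$$

**Proposition 3.** *For every prior, $B(\pi)\le\alpha V(0,\pi)/h\le B(\pi)+K$. For every $p$, $|B_\alpha(p)-\ell(c/h)|\le K$.*

**Proposition 4.** *For every prior,*
$$\alpha V^O(0,\pi)/h\le E_\pi\ell(c/h)+K,\qquad\alpha V^U(0,\pi)/h\le E_\pi\max\{\ell(c/h),\hat b\}+K.$$

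The policy behind the first bound holds no stock until it sees one lost sale. The policy behind the second must infer lost sales from a shortfall in backorders. The next theorem shows that, in the worst case, no policy avoids the resulting term $\hat b$ to leading order.

**Theorem 4.** *Suppose that $\lambda<\mu$ is known and $\alpha r\le h\le\lambda r$.*

(a) *For every prior, $B^O(\pi)\le E_\pi B_\alpha(p)+K$ and $B^U(\pi)\le E_\pi\max\{B_\alpha(p),\hat b\}+K$.*

(b) *There is a two-point prior with $B^O(\pi)\le K$ and $B^U(\pi)\ge\hat b-K\ln(2+\hat b)$.*

(c) *The supremum over priors of each of*
$$B^U(\pi)-B^O(\pi),\qquad\frac\alpha h\big[V^U(0,\pi)-V^O(0,\pi)\big],\qquad\frac\alpha h\big[V^U(0,\pi)-E_\pi V(0,p)\big]$$
*lies between $\hat b-K\ln(2+\hat b)$ and $\hat b+K$.*

**Proof.** Part (a) follows from Propositions 3 and 4.

For (b), we use a standard change-of-measure argument, as in Lai and Robbins (1985). We may assume that $\hat b$ exceeds a large constant depending on $\rho$. Otherwise any prior on $\{1,1-h/(\lambda r)\}$ will do, because its optimal levels are zero. Let
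$$\eta=\frac{\alpha r}{h\hat b^4},\qquad p'=1-\eta,\qquad c'=r\lambda\eta=\frac{h\rho^{-\hat b}}{\hat b^4}.$$
Put mass $1/\hat b$ on $p'$ and the rest on $p=1$. Then $E_\pi\ell(c/h)\le1$, so $B^O(\pi)\le K$ by Propositions 3 and 4.

Now run the optimal policy for the unobserved case from $Z=0$. Let $T$ be an independent exponential time with rate $\alpha$, so that
$$\alpha V^U(0,\pi)=E\big[hZ(T)^++c\,\mathbf 1\{Z(T)\le0\}\big].$$
By Proposition 3, it suffices to show that this is at least $h(\hat b-K\ln\hat b)$. We may therefore assume that it is at most $h\hat b$.

Let $P'$ and $P^1$ be the laws of $T$ and the observed history up to $T$, under $p'$ and under $p=1$. Put $x=P'(Z(T)\le0)$. Then $c'x/\hat b\le h\hat b$, so
$$x\le\hat b^6\rho^{\hat b}.$$

The two laws differ only in the intensity of backorders while the product is out of stock. Under $P'$, the expected time out of stock before $T$ is $x/\alpha$. The likelihood formula for point processes (Brémaud 1981) gives the relative entropy
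$$\mathrm{KL}(P'\,\|\,P^1)=\lambda(p'\ln p'+1-p')\frac x\alpha\le\frac{\lambda\eta^2x}\alpha=\frac{\rho^{-\hat b}x}{\hat b^8}\le\frac1{\hat b^2}.$$
By Pinsker's inequality, $P'$ and $P^1$ differ by at most $1/\hat b$ on every event.

Let $k=\lfloor\hat b-7\log_{1/\rho}\hat b\rfloor\ge0$. Lemma A1 in the appendix gives
$$P'(Z(T)\le k)\le\frac{x\rho^{-k}}{1-\rho}\le\frac K{\hat b}.$$
Hence $P^1(Z(T)\le k)\le K/\hat b$ as well. Holding costs alone now give $\alpha V^U(0,\pi)\ge hk(1-K/\hat b)\ge h(k-K)$, which proves (b).

In (c), the upper bounds follow from (a), Theorem 1, and Proposition 3. The lower bounds follow from (b), Proposition 3, and $V^O(0,\pi)\ge E_\pi V(0,p)$. □

The hard case is a product for which almost everyone waits. Losing a small fraction $\eta$ of customers can justify a sizable buffer. If departures are visible, detecting that fraction takes about $1/\eta$ customers who meet a stockout. If they are not, it takes about $1/\eta^2$.

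For example, suppose that a lost sale costs as much as holding a unit for a year, and that demand is 1,000 units a year. The two horizons $r/h$ and $\lambda r^2/h^2$ are then one year and 1,000 years. At $\alpha=h/r$, Proposition 3 puts $\hat b$ within a constant of $B_\alpha(0)$. As $\lambda r/h$ grows, hiding lost sales can thus move the optimal level from a bounded number of units to nearly the level needed when nobody waits.

## 4. Concluding Remarks

In a make-to-stock queue with a known demand rate below capacity, a manager who is learning whether customers will wait should stock no more than the myopic level. She should also stock no less than the average of the levels she would choose if she knew the answer, rounded down. With a long enough horizon she should stock about that average. How long is enough depends on whether she records the customers who leave.

Several questions remain. When the demand rate is also unknown, we have proved only the lower bound, and Remark 1 shows that the closed form does not carry over. Theorem 3(b) does not cover priors with a density. Theorem 4 leaves a gap of order $\ln\hat b$. Finally, our arguments rely on Poisson demand and exponential production times, and it would be useful to know how much of Theorem 1 survives without them.

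## Appendix

**Proof of Proposition 1.** Put $d_z=W(z-1)-W(z)$. Equation (2) becomes
$$\alpha W(z)=hz+\lambda d_z-\mu d_{z+1}^+,\qquad z\ge1.\tag{12}$$
Suppose that $d_z\le0<d_{z+1}$ for some $z\ge1$. Then $\alpha W(z)<hz$. Because $W\to\infty$, there is a first $n>z$ with $d_{n+1}\le0$. For this $n$ we have $W(n)<W(z)$ and $\alpha W(n)=hn+\lambda d_n>hn$, a contradiction. Hence there is a finite $B\ge0$ such that $d_z>0$ exactly when $z\le B$.

We must show that $B=\Phi(\alpha v/h)$. By (12) at $B+1$,
$$\alpha W(B)\le\alpha W(B+1)\le h(B+1).$$
If $B=0$, this says $\alpha v/h\le t_1$, as required.

If $B\ge1$, define $u_n=\alpha W(B+1-n)/h-(B+1-n)$ for $1\le n\le B+1$. Then $u_{B+1}=\alpha v/h$ and $u_1=\lambda d_B/h\in(0,1]$. Solving (12) downward from $z=B$ gives $\lambda d_{B+1-n}/h=\sum_{j=1}^n\rho^{\,j-n}u_j$ for $n\le B$. Therefore
$$u_{n+1}=u_n+1+\frac\alpha\lambda\sum_{j=1}^n\rho^{\,j-n}u_j .$$
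Each term of this recursion is strictly increasing in $u_1$. The starting value $0$ yields $u_n=t_{n-1}$, and the starting value $1$ yields $u_n=t_n$. Thus $t_B<\alpha v/h\le t_{B+1}$. □

**Proof of Proposition 2.** Let $\beta$ be the expected discount factor for the passage from $Z=-1$ to $Z=0$, and put $m=1+\lambda p(1-\beta)/\alpha$. Conditioning on the first event in state zero gives
$$\alpha J_b=c+(m-1)(c-\alpha J_b)+\Gamma_b(J_b),$$
so
$$\alpha J_b=\frac{cm+H_b}{m+L_b}.\tag{13}$$
The busy-period equation $(\lambda p+\mu+\alpha)\beta=\mu+\lambda p\beta^2$ gives $\beta=\mu/(\mu+\alpha m)$. It follows that
$$\lambda p=\mu(1-1/m)+\alpha(m-1),\qquad cm=r[\mu-(\mu-\lambda)m-\alpha m(m-1)].$$
Thus $m$ increases in $p$ and $cm$ decreases. By (13), $J_b$ is nonincreasing in $p$.

Level $b$ minimizes $\Gamma_\cdot(v)$ when $\alpha v/h\in(t_b,t_{b+1}]$, and level $b+1$ does so on the next interval. By continuity they tie at $\alpha v/h=t_{b+1}$, so
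$$H_{b+1}-H_b=ht_{b+1}(L_{b+1}-L_b).$$
Substituting into (13) yields (6). Also $L_{b+1}>L_b$, because a higher level prolongs the spell in stock. □

The remaining results use the assumptions of §3.

**Lemma A1.** *Fix $p$ and any policy with $Z(0)=0$. Let $T$ be an independent exponential time with rate $\alpha$, and let $x=P(Z(T)\le0)$. Then $P(Z(T)\le k)\le x\rho^{-k}/(1-\rho)$ for every integer $k\ge0$.*

**Proof.** For $z\ge0$, the number of moves from $z+1$ to $z$ before $T$ is at most the number from $z$ to $z+1$. The first has mean $\lambda P(Z(T)=z+1)/\alpha$, and the second has mean at most $\mu P(Z(T)=z)/\alpha$. Hence $P(Z(T)=z)\le x\rho^{-z}$. Sum over $1\le z\le k$ and add $x$. □

**Lemma A2.** *Starting from $z\le0$, $\alpha$ times the cost of the fixed level $b$ is at most $hb+c\rho^b+Kh(1+|z|)$.*

**Proof.** The holding cost rate is at most $hb$. The shortfall $b-Z$ is dominated by an $M/M/1$ queue $Q$ with rates $\lambda$ and $\mu$ started at $b+|z|$, and a stockout requires $Q\ge b$.

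Until it first empties, $Q$ is a random walk. The unrestricted walk spends expected time $1/(\mu-\lambda)$ at each level at or below its start, and $\rho^j/(\mu-\lambda)$ at the level $j$ steps above it. So the expected time with $Q\ge b$ before emptying is at most $K(1+|z|)/\lambda$. Since $\alpha c\le\lambda h$, this time contributes at most $Kh(1+|z|)$.

After it empties, $Q$ is stochastically smaller than its stationary version, so $P(Q\ge b)\le\rho^b$. □

**Proof of Proposition 3.** The inequality $B\le\alpha V/h$ is (8). By (5),
$$t_n-n=\frac\alpha\lambda\sum_{k=1}^{n-1}\rho^{-k}\sum_{j=1}^k\rho^jt_j .$$
Since $\sum_{j\ge1}(j+1)\rho^j\le(1-\rho)^{-2}$, induction gives $t_n\le n+1$ whenever $\alpha\rho^{-n}/\lambda\le(1-\rho)^3$. Let $n_0$ be the largest integer with $\rho^{-n_0}\le(1-\rho)^3\lambda r/h$. Because $\alpha r\le h$, we have $t_n\le n+1$ for $0\le n\le n_0$.

If $B<n_0$, then $\alpha V/h\le t_{B+1}\le B+2$. If $B\ge n_0$, Lemma A2 with $b=\lceil\ell(\lambda r/h)\rceil$ gives $\alpha V/h\le n_0+K\le B+K$. This proves the first claim.

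For known $p$, Lemma A2 with $b=\lceil\ell(c/h)\rceil$ gives $\alpha V(0,p)/h\le\ell(c/h)+K$. Conversely, for every $n\ge1$, Lemma A1 gives
$$EZ(T)^+\ge\sum_{k=0}^{n-1}P(Z(T)>k)\ge n-\frac{x\rho^{-n}}{(1-\rho)^2}.$$
Thus $hEZ(T)^++cx\ge hn$ whenever $\rho^{-n}\le(1-\rho)^2c/h$. Hence $\alpha V(0,p)/h\ge\ell(c/h)-K$. The first claim converts both bounds into bounds on $B_\alpha(p)$. □

**Proof of Proposition 4.** In each case, the policy holds no stock until a stopping time $\tau$. It then uses the level $b=\lceil\ell(rA/(h\tau))\rceil$ forever, where $A\le h/(\alpha r)$ is a constant. For each $p$ we will find $s>0$ such that
$$cE\tau\le rA,\qquad E|Z(\tau)|\le K,\qquad P(\tau\le ys)\le y\quad(0<y\le1),\tag{14}$$
where $cE\tau$ is read as zero if $c=0$.

Given (14), $\alpha$ times the cost before $\tau$ is at most $\alpha rA\le h$. Also $cE\rho^b\le chE\tau/(rA)\le h$. The last inequality in (14) gives $E\ell(s/\tau)\le K$, so $Eb\le\ell(rA/(hs))+K$. By Lemma A2, $\alpha/h$ times the total cost under $p$ is at most
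$$\ell(rA/(hs))+K.\tag{15}$$

*Observed lost sales.* Let $A=1$, and let $\tau$ be the time of the first lost sale. If $p=1$, the policy never stocks and costs nothing. Otherwise $\tau$ is exponential with mean $s=r/c$ and is independent of the backlog process, whose mean is at most $\rho/(1-\rho)$. Thus (14) holds, and (15) equals $\ell(c/h)+K$.

*Unobserved lost sales.* Let $A=h/(\alpha r)$. Let $N(t)$ count backorders, and let $\tau$ be the first time at which $D(t)=\lambda t-N(t)$ reaches $A$. This time is almost surely finite. The process $D(t)-\lambda(1-p)t$ is a martingale with variance at most $\lambda t$, and $D$ has no upward jumps. Optional stopping therefore gives the first inequality in (14).

Because $D$ is at its running maximum at $\tau$, we have $N(\tau)-N(\tau-t)\le\lambda t$ for $t\le\tau$. Production epochs are independent of $N$ and hence of $\tau$. By the reflection formula for the backlog, $|Z(\tau)|$ is stochastically at most $\sup_{t\ge0}(\lambda t-S(t))$, where $S$ is a Poisson process of rate $\mu$. Let $\gamma>0$ solve $\rho\gamma=1-e^{-\gamma}$. Then $e^{\gamma(\lambda t-S(t))}$ is a martingale, so the supremum has mean at most $1/\gamma$. This is the second inequality.

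Finally, take
$$s=\min\left\{\frac A{2\lambda(1-p)},\frac{A^2}{4\lambda}\right\}.$$
If $\tau\le ys$, the martingale part of $D$ reaches $A/2$ by time $ys$. By Kolmogorov's inequality, this has probability at most $4\lambda ys/A^2\le y$. Thus (14) holds. Since $rA/(hs)=\max\{2c/h,\,4\alpha\lambda r^2/h^2\}$, the bound (15) is at most $\max\{\ell(c/h),\hat b\}+K$.

Neither policy depends on $p$, so averaging over $\pi$ completes the proof. □

## References

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

Besbes, O., A. Muharremoglu. 2013. On implications of demand censoring in the newsvendor problem. *Management Sci.* **59**(6) 1407–1424.

Besbes, O., J. M. Chaneton, C. C. Moallemi. 2022. The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems* **12**(4) 319–339.

Bolton, P., C. Harris. 2000. Strategic experimentation: The undiscounted case. P. J. Hammond, G. D. Myles, eds. *Incentives, Organization, and Public Economics*. Oxford University Press, Oxford, UK, 53–68.

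Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer, New York.

Chen, B., X. Chao. 2020. Dynamic inventory control with stockout substitution and demand learning. *Management Sci.* **66**(11) 5108–5127.

Chen, L. 2010. Bounds and heuristics for optimal Bayesian inventory control with unobserved lost sales. *Oper. Res.* **58**(2) 396–413.

Chen, L., E. L. Plambeck. 2008. Dynamic inventory management with learning about the demand distribution and substitution probability. *Manufacturing Service Oper. Management* **10**(2) 236–256.

Ding, X., M. L. Puterman, A. Bisi. 2002. The censored newsvendor and the optimal acquisition of information. *Oper. Res.* **50**(3) 517–527.

Ha, A. Y. 1997. Inventory rationing in a make-to-stock production system with several demand classes and lost sales. *Management Sci.* **43**(8) 1093–1103.

Harpaz, G., W. Y. Lee, R. L. Winkler. 1982. Learning, experimentation, and the optimal output decisions of a competitive firm. *Management Sci.* **28**(6) 589–603.

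Keller, G., S. Rady. 2020. Undiscounted bandit games. *Games Econom. Behav.* **124** 43–61.

Lai, T. L., H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**(1) 4–22.

Lariviere, M. A., E. L. Porteus. 1999. Stalking information: Bayesian inventory management with unobserved lost sales. *Management Sci.* **45**(3) 346–363.

Moscarini, G., L. Smith. 2001. The optimal level of experimentation. *Econometrica* **69**(6) 1629–1644.

Veatch, M. H., L. M. Wein. 1996. Scheduling a make-to-stock queue: Index policies and hedging points. *Oper. Res.* **44**(4) 634–647.

Wang, C., H. Jiang, N. Chen. 2026. Demand estimation with unobserved stockout substitution: Exact likelihood maximization. Preprint, arXiv:2610.34547.
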